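# Consistency and efficiency of sequentially updated ridge regression under constrained cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Wieringen and Binder learn a regression parameter from a sequence of data sets by ridge estimation that shrinks towards the previous estimate. Their consistency theorem concerns prescribed penalties. In use, however, the penalty is cross-validated, subject to a bound on the relative loss of fit to the earlier data. We prove strong consistency, with sharp rates, for such a data-driven penalty and independent, identically distributed data sets. Let the bound be of order $t^{-a}$ at update $t$. In linear regression the distance to the pooled least squares estimator is then of order $t^{-a/3}$ for $a\le3/2$, $t^{1-a}$ for $3/2\le a\le2$, and $t^{-1}$ for $a\ge2$. In logistic regression the estimator is consistent for $a>1$, and this threshold is sharp. In both models it attains the Cramér–Rao bound for $a>3/2$, which a prescribed scalar penalty in general does not. The bound must be imposed on the updated estimate itself. Imposed on the cross-validation fits, as originally proposed, it can yield an inconsistent estimator.

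## 1 Introduction

When data on one response arrive in batches, knowledge can be carried forward by fitting each batch with a ridge penalty centred at the latest estimate. Van Wieringen and Binder (2020) developed this scheme for linear and logistic regression. Their main results, Theorems 3 and 6 of that preprint, assert consistency under conditions on the sequence of penalty parameters. The same recursion is known as implicit stochastic gradient descent and as $\ell_2$-regularized continual learning, and for prescribed penalties it is well understood. Toulis and Airoldi (2017) obtain its asymptotic variance, and Asi and Duchi (2019) its stability and almost sure convergence. Levinstein et al. (2025), Karpel et al. (2026) and Karpel and Soudry (2026) optimize the amount of regularization. The Cramér–Rao bound has been reached by changing the estimator, either by averaging the iterates (Polyak and Juditsky, 1992) or by penalizing with an accumulated information matrix (Luo and Song, 2020; Zhao et al., 2024).

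These results do not cover the penalty that van Wieringen and Binder recommend. It is chosen by cross-validation within the new batch, under a constraint that protects the fit to the old batches. A related constraint underlies gradient episodic memory (Lopez-Paz and Ranzato, 2017). The selected penalty depends on the very responses that it weighs, and the resulting step is not a conditionally unbiased gradient step. We know of no asymptotic theory for this procedure.

Here such a theory is given. Once the constraint is placed on the updated estimate, the conditions on the penalty sequence can be dropped, and the tolerance of the constraint determines the rate. With a small tolerance the estimator comes within $O_p(1/t)$ of the pooled maximum likelihood estimator, although each update has a single scalar penalty and nothing is averaged. We treat the linear model first and the logistic model next. We then show that the original form of the constraint fails, and compare with prescribed penalties. All proofs are in the Supplementary Material.

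## 2 Methods

### 2.1 Model and penalty structure

Data set $t=1,2,\ldots$ consists of an $n\times p$ design matrix $X_t$ and a response vector $Y_t$. Both $n\ge 2$ and $p$ are fixed, and $p$ may exceed $n$. The loss $\ell_t(b)$ is $\frac12\|Y_t-X_tb\|^2$ in the linear model and minus the loglikelihood in the logistic model. From an arbitrary nonrandom $\hat\beta_0$, the candidate updates are

$$\hat\beta_t(\lambda)=\arg\min_b\big\{\ell_t(b)+\tfrac12\lambda\|b-\hat\beta_{t-1}\|^2\big\},\qquad \hat\beta_t(\infty)=\hat\beta_{t-1}.$$

Fix a partition of the $n$ samples into $K\ge2$ nonempty folds. Let $\ell_t^{(k)}$ be the loss on fold $k$, and $\hat\beta_t^{(-k)}(\lambda)$ the update computed without that fold. Put $L_t=\ell_1+\cdots+\ell_t$. The penalty $\lambda_t$ is any measurable minimizer of

$$\mathrm{CV}_t(\lambda)=\sum_{k=1}^K\ell_t^{(k)}\big[\hat\beta_t^{(-k)}(\lambda)\big]$$

over the compact set

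$$\mathcal D_t=\big\{\lambda\in[\lambda_{\min},\infty]:\ (1-f_t)\,L_{t-1}[\hat\beta_t(\lambda)]\le L_{t-1}(\hat\beta_{t-1})\big\},\tag{1}$$

and $\hat\beta_t=\hat\beta_t(\lambda_t)$. The lower end $\lambda_{\min}>0$ of the search range is arbitrary. The tolerances $f_t\in[0,1]$ are nonrandom and satisfy $f_t\asymp t^{-a}$ for some $a>0$. The choice $f_t\equiv0$ is included as $a=\infty$. Van Wieringen and Binder take $f_t=1/t$ for batches of equal size.

The benchmark is the pooled estimator $\tilde\beta_t=\arg\min L_t$. We write $\Sigma=\mathbb E(X_1^\top X_1)$.

### 2.2 Updating the linear regression model

Cross-validation needs some overlap between the folds. Let $M(X)$ be the matrix $XX^\top$ with entry $(i,j)$ replaced by zero whenever samples $i$ and $j$ lie in the same fold. If $M(X_t)=0$, then $\mathrm{CV}_t$ is constant and says nothing about $\lambda$. We ask that the remaining data sets identify $\beta$.

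*H1.linear.* The data sets are independent and identically distributed, and $X_t$ is bounded. Moreover, $Y_t=X_t\beta+\varepsilon_t$, where $\varepsilon_t\sim\mathcal N(0,\sigma_\varepsilon^2I)$ is independent of $X_t$ and $\sigma_\varepsilon>0$. The matrix $\mathbb E[X_1^\top X_1\mathbf 1\{M(X_1)\ne0\}]$ is nonsingular.

This covers a fixed design that is used repeatedly, as well as random mixtures of rank-deficient designs.

We call the rows *conditionally i.i.d.* if each data set has a latent type, given which the rows of $X_t$ are i.i.d. A type may, for instance, make some covariates identically zero. In this case, for every $x$ in the support of a row, the matrix $\mathbf 1x^\top$ lies in the support of $X_t$. The last condition of *H1.linear* then reduces to the nonsingularity of $\Sigma$.

Define

$$\rho(a)=\begin{cases}a/3,&0<a\le3/2,\\ a-1,&3/2\le a\le2,\\ 1,&2\le a\le\infty.\end{cases}$$

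**Theorem 1.** *(Consistency and rate of the cross-validated linear update)*
*Suppose H1.linear holds. If $a\le1$, suppose also that the rows are conditionally i.i.d. Then:*

*(i) $\hat\beta_t\to\beta$ almost surely.*

*(ii) $\|\hat\beta_t-\tilde\beta_t\|=O_p(t^{-\rho(a)})$. In particular, if $a>3/2$, then $\sqrt t(\hat\beta_t-\beta)\to\mathcal N(0,\sigma_\varepsilon^2\Sigma^{-1})$ in distribution.*

*(iii) Let $\sigma_3(X)$ be the third largest singular value of $M(X)$. If $\mathbb E[1/\sigma_3(X_1)]<\infty$, then $\|\hat\beta_t-\tilde\beta_t\|$ is not $o_p(t^{-\rho(a)})$.*

Parts (i) and (ii) carry over to any linear predictor $X_{\rm new}\hat\beta_t$.

The condition in (iii) holds for a fixed design with $\operatorname{rank}M(X)\ge3$. It also holds if $K\ge3$, the model has an intercept and the covariates are nonnegative. Indeed, three samples from different folds then give a bounded $3\times3$ submatrix of $M(X)$ with determinant at least $2$. Under this condition the thresholds are exact:

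- The estimator is $\sqrt t$-consistent if and only if $a\ge3/2$.
- It satisfies $\sqrt t(\hat\beta_t-\tilde\beta_t)\to0$ in probability if and only if $a>3/2$.
- With $f_t=1/t$ it converges at the cube-root rate $t^{-1/3}$.

The three regimes have an informal explanation. Let $d$ be the current distance to the pooled estimator. Near that estimator, most updates that move at all stop at the boundary of $\mathcal D_t$, and so increase $d^2$ by about $t^{-a}$. Two effects work against this. With probability of order $d$, cross-validation selects an interior point and removes a fraction of $d^2$. In addition, the new data move both estimators in the same direction, which removes about $d/t$. The rate solves $d^3+d/t\asymp t^{-a}+t^{-2}$, where $t^{-2}$ accounts for the fluctuation of the pooled estimator.

### 2.3 Updating the logistic regression model

With a binary response the interior minima may be absent, and only the second effect can be relied on.

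*H2.logistic.* The data sets are independent and identically distributed. The design $X_t$ is bounded, its rows are conditionally i.i.d., and $\Sigma$ is nonsingular. Given $X_t$, the responses are independent and follow the logistic model with parameter $\beta$.

Let $\mathcal I$ be the Fisher information of one data set.

**Theorem 2.** *(Consistency and rate of the cross-validated logistic update)*
*Suppose H2.logistic holds.*

*(i) If $a>1$, then $\hat\beta_t\to\beta$ almost surely.*

*(ii) If $a>1$, then $\|\hat\beta_t-\tilde\beta_t\|=O_p(t^{1-a}+t^{-1})$. In particular, if $a>3/2$, then $\sqrt t(\hat\beta_t-\beta)\to\mathcal N(0,\mathcal I^{-1})$ in distribution.*

*(iii) In the intercept-only model with $n=K=2$ and $0<a<2$, the distance $|\hat\beta_t-\tilde\beta_t|$ is not $o_p(t^{-\max(a-1,0)})$. Hence neither threshold, $a>1$ or $a>3/2$, can be lowered.*

The tolerance $f_t=1/t$ is thus too large to guarantee consistency in logistic regression.

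### 2.4 Choice of the tuning parameter

The theorems suggest the tolerance $f_t=t^{-2}$. It gives the distance $O_p(1/t)$ in both models and requires no knowledge of $\Sigma$, $\sigma_\varepsilon$ or $\beta$.

The placement of the constraint matters as well. Van Wieringen and Binder constrain the average over the cross-validation fits:

$$(1-f_t)\,K^{-1}\sum_{k=1}^KL_{t-1}\big[\hat\beta_t^{(-k)}(\lambda)\big]\le L_{t-1}(\hat\beta_{t-1}).\tag{2}$$

The final update uses more samples than these fits, with the same $\lambda$. It can therefore overshoot the region that (2) is meant to enforce, and this does not wear off.

**Theorem 3.** *(Inconsistency under the fold-wise constraint)*
*Consider the intercept-only linear model with $n=K=2$. Replace the inequality in (1) by (2), and let $\lambda_{\min}\ge0$ and $0<a<2$. There is a constant $C$ such that, for all $\delta>0$,*

$$\limsup_{t\to\infty}P(|\hat\beta_t-\beta|\le\delta)\le C\sqrt\delta .$$

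This model satisfies the assumptions of Theorem 1(i), so under (1) the estimator is strongly consistent.

## 3 Comparisons

### 3.1 Prescribed penalty sequences

Theorem 3 of van Wieringen and Binder (2020) allows arbitrary designs with trivial common null space, provided that the penalties are large enough. As stated, it needs a further hypothesis. Take $X_t=1$ with one sample per data set. Any constant penalty $\lambda$ leaves the limiting variance $\sigma_\varepsilon^2/(1+2\lambda)$. The choice $\lambda_t=3t^2$ leaves the limiting bias $(\hat\beta_0-\beta)\prod_t\lambda_t/(1+\lambda_t)$, which is nonzero unless $\hat\beta_0=\beta$.

For i.i.d. data the usual conditions $\sum\lambda_t^{-1}=\infty$ and $\sum\lambda_t^{-2}<\infty$ restore consistency (Asi and Duchi, 2019). But no condition on a prescribed sequence can give the conclusion of Theorem 1(ii) for $a>3/2$.

**Theorem 4.** *(Prescribed penalties vs. the pooled estimator)*
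*In the linear model let $X_t=X$ for all $t$, where $X^\top X$ is nonsingular and not a multiple of the identity. For no nonrandom sequence $\lambda_t\in(0,\infty]$ does $\sqrt t(\hat\beta_t-\tilde\beta_t)$ tend to zero in probability.*

The phenomenon is familiar. Toulis and Airoldi (2017) compute the efficiency loss for $\lambda_t\propto t$, and Ge et al. (2019) bound it from below for general step sizes in the explicit gradient recursion. We include this version because Theorem 1 applies to the same designs whenever $M(X)\neq0$.

### 3.2 Averaging and matrix-valued penalties

Averaged iterates and information-weighted penalties also reach the Cramér–Rao bound. Matrix-valued penalties moreover have guarantees for non-identically distributed data (Zhu et al., 2025). Theorems 1 and 2 show that the last iterate of the scalar-penalty recursion can reach the bound too. They do not claim a saving in storage. Like (2), the constraint (1) evaluates the loss on the earlier data, and that loss also determines $\tilde\beta_t$.

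## 4 Conclusion

We have extended the consistency theory of the updated ridge estimator to a penalty chosen by constrained cross-validation, and determined how its rate depends on the tolerance. Two changes to the original procedure make it asymptotically efficient in both models: constrain the updated estimate rather than the cross-validation fits, and let the tolerance decay as $t^{-a}$ with $a>3/2$.

Our results require identically distributed data sets, bounded covariates and a fixed dimension. They do not treat arbitrary deterministic design sequences, for which even prescribed step sizes raise delicate questions (Yao and Zhang, 2025).

## Supplementary Material I: A single update

**Notation.** Write $\gamma=1/\lambda\in[0,\bar\gamma]$, where $\bar\gamma=1/\lambda_{\min}$. Let $\mathcal F_t$ be the history up to time $t$. Put $R=\mathbb E\ell_1$, $\bar L_t=L_t/t$ and

$$d_t=\|\hat\beta_t-\tilde\beta_t\|,\quad Q_t=L_t(\hat\beta_t)-\inf L_t,\quad q_t=Q_t/t,\quad \xi_t=1+\|Y_t-\mathbb E(Y_t|X_t)\|.$$

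The function $R$ has a positive definite Hessian and attains its minimum $R(\beta)>0$ at $\beta$. Also, $\mathbb E\exp(\theta\xi_t^2)<\infty$ for small $\theta>0$.

Fix a radius $B\ge1$. Let $\Omega_t$ be the event that all of the following hold:

- $\frac12\nabla^2R\preceq\nabla^2\bar L_t\preceq2\nabla^2R$ on the ball of radius $B+1$ about $\beta$;
- in the linear model, $\|\nabla^2\bar L_t-\Sigma\|\le t^{-1/3}$;
- $\|\tilde\beta_t-\beta\|\le t^{-1/3}$ and $\frac12\le\bar L_t(\tilde\beta_t)/R(\beta)\le2$;
- $\xi_t\le\log t$.

By the uniform strong law, the law of the iterated logarithm and the Borel–Cantelli lemma, almost surely $\Omega_t$ holds for all large $t$. In the linear model $\Omega_t$ does not depend on $B$.

Call $t$ *regular* if $\Omega_t$ holds, $\|\hat\beta_t-\beta\|\le B$, and $t$ exceeds a sufficiently large constant. Positive constants $c,C$ may change from line to line. They may depend on $B$, the model and the procedure, but not on $t$ or the history.

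On $\Omega_t$, convexity gives, for all $b$,

$$\bar L_t(b)-\bar L_t(\tilde\beta_t)\ge c\min\{\|b-\tilde\beta_t\|^2,\|b-\tilde\beta_t\|\}.\tag{S1}$$

At regular times $q_t\asymp d_t^2$ and $\|\nabla\bar L_t(\hat\beta_t)\|\asymp d_t$.

**The ridge path.** Consider the update from $t$ to $t+1$. Put $b=\hat\beta_t$ and drop the index $t+1$ from $X,Y,\varepsilon,\ell,\xi,\mathrm{CV}$. Regard CV as a function of $\gamma$. Let $r$ be the vector of responses minus their fitted means at $b$. Let $g=X^\top r=-\nabla\ell(b)$, let $g_k$ be the contribution of fold $k$ to $g$, and set

$$W=\sum_k\|g_k\|^2,\qquad U=\|g\|^2-W=r^\top M(X)r.$$

The step $\Delta=\Delta(\gamma)$ solves $\Delta=-\gamma\nabla\ell(b+\Delta)$. So $\Delta=\gamma(I+\gamma H)^{-1}g$ for an averaged Hessian $0\preceq H\preceq CI$. Therefore

$$c\gamma\|g\|\le\|\Delta\|\le\gamma\|g\|,\qquad\|\Delta-\gamma g\|\le C\gamma^2\|g\|.\tag{S2}$$

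Convexity places $\ell(b)-\ell(b+\Delta)$ between $\|\Delta\|^2/\gamma$ and $\|g\|\|\Delta\|$. Hence

$$c\gamma\|g\|^2\le\ell(b)-\ell(b+\Delta)\le\|g\|\|\Delta\|.\tag{S3}$$

By implicit differentiation, the fit without fold $k$ has derivative $g-g_k+O(\gamma\sqrt W)$ in $\gamma$. At that fit the gradient of $\ell^{(k)}$ is $-g_k+O(\gamma\sqrt W)$. Summing over $k$ gives

$$|\mathrm{CV}'(\gamma)+U|\le C\gamma W.\tag{S4}$$

The bounds (S2)–(S4) hold for every $b$ and all $\gamma\in[0,\bar\gamma]$.

Call $\gamma$ *admissible* if it satisfies (1), that is, if

$$\bar L_t(b+\Delta(\gamma))\le\bar L_t(b)+\phi_t,\qquad\phi_t=\frac{f_{t+1}}{1-f_{t+1}}\bar L_t(b).$$

Let $\hat\gamma$ be the selected value. At regular times $\phi_t\asymp t^{-a}$, with $\phi_t=0$ if $a=\infty$. By (S1) and (S2), every admissible $\gamma$ then satisfies

$$c\gamma\|g\|\le\|\Delta(\gamma)\|\le Cs_t,\qquad s_t=d_t+\sqrt{\phi_t}.\tag{S5}$$

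**The excess loss.** We have $Q_{t+1}-Q_t=J-G+N+P$, where

$$\begin{aligned}J&=L_t(\hat\beta_{t+1})-L_t(\hat\beta_t),&G&=\ell(\hat\beta_t)-\ell(\hat\beta_{t+1}),\\N&=\ell(\hat\beta_t)-\ell(\tilde\beta_t),&P&=L_{t+1}(\tilde\beta_t)-\inf L_{t+1}.\end{aligned}$$

At regular times,

$$\begin{gathered}J\le t\phi_t,\qquad0\le G\le C\xi s_t,\qquad0\le P\le C\xi^2/t,\\|N|\le C\xi d_t,\qquad|\mathbb E(N|\mathcal F_t)|\le Cd_t(d_t+t^{-1/3}).\end{gathered}\tag{S6}$$

The bound on $J$ is the constraint, and that on $G$ follows from (S3) and (S5). The bounds on $N$ follow from the mean value theorem, using $\mathbb E(N|\mathcal F_t)=R(\hat\beta_t)-R(\tilde\beta_t)$ and $\nabla R(\beta)=0$. For $P$, note that $\nabla L_{t+1}(\tilde\beta_t)=\nabla\ell(\tilde\beta_t)=O(\xi)$ and $\nabla^2L_{t+1}\succeq ctI$. The latter holds everywhere in the linear model. In the logistic model it holds on the unit ball about $\tilde\beta_t$, which suffices because $\xi$ is bounded.

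In the linear model CV depends on the data only through $(X,r)$. The first lemma finds points at which its minimizer is about to leave $\gamma=0$.

**Lemma 1.** *Under H1.linear, for each unit vector $w$ there are $X_0$ in the support of $X$ and $r_0\in\mathbb R^n$ at which*

$$U=0,\qquad M(X_0)r_0\ne0,\qquad\mathrm{CV}''(0)>0,\qquad g^\top w<0.$$

*If the rows are conditionally i.i.d., one can also arrange that $\mathrm{CV}(\gamma)>\mathrm{CV}(0)$ for all $\gamma>0$.*

*Proof.* Choose $X_0$ with $M=M(X_0)\ne0$ and $X_0w\ne0$. Call a fold *linked* if its columns in $M$ are not all zero. Let $r$ be supported on one linked fold $k$, with $Mr\ne0$. Then $U=0$. The fit without fold $k$ does not move. The other fits move by $\gamma g+O(\gamma^2)$ and are tested on zero residuals. Thus $\mathrm{CV}''(0)=\|Mr\|^2>0$.

If $X_0w$ is nonzero on some linked fold, a generic $r$ on that fold also has $g^\top w=r^\top X_0w\ne0$. Otherwise $X_0w$ is supported on unlinked folds, and we add it to $r$. The rows of an unlinked fold are orthogonal to all rows outside it. So this addition changes none of $U$, $Mr$ and $\mathrm{CV}-\mathrm{CV}(0)$, while it makes $g^\top w=\|X_0w\|^2\neq0$. Finally, change the sign of $r$ if necessary.

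For conditionally i.i.d. rows take $X_0=\mathbf 1x^\top$ with $x^\top w\ne0$, and let $r_0$ be a signed coordinate vector. For $\gamma>0$, each fit that uses the nonzero residual moves by a nonzero multiple of $x$ and is tested on zero residuals. This proves the last claim. ∎

**Lemma 2.** *Let $t$ be regular.*

*(a) In both models there is an event $\mathcal A$ with $P(\mathcal A|\mathcal F_t)\ge c$ on which $U\ge c$, $W\le C$ and $G\ge cd_t$.*

*(b) In the linear model, suppose that $d_t\le\epsilon_0$ for a sufficiently small constant $\epsilon_0$, or that the rows are conditionally i.i.d. Then $P(J\le-ctd_t^2\,|\,\mathcal F_t)\ge cd_t$.*

*Proof.* Let $w$ be the direction of $\nabla\bar L_t(b)$, or any unit vector if this gradient vanishes. Whenever $g^\top w\le-c$ and $\|g\|\le C$, Taylor's formula and (S2) give

$$\bar L_t(b+\Delta(\gamma))-\bar L_t(b)\le-c\gamma d_t+C\gamma^2.\tag{S7}$$

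(a) For every pair $(b,w)$, some point in the support of $(X,Y)$ has $U>0$ and $g^\top w<0$. In the linear model, move the $r_0$ of Lemma 1 slightly in the direction $M(X_0)r_0$. In the logistic model, take $X=\mathbf 1x^\top$ with $x^\top w\ne0$ and all responses equal. Then all $g_k$ are positive multiples of $x$, or all of $-x$, according to the common response.

These strict inequalities persist in a neighbourhood, and $(b,w)$ ranges over a compact set. A finite cover therefore gives an event $\mathcal A$ of conditional probability at least $c$ on which $U\ge c$, $W\le C$ and $g^\top w\le-c$.

On $\mathcal A$ take $\gamma_0=\theta d_t$, with $\theta$ a small constant. By (S7) this value is admissible, and by (S4) it satisfies $\mathrm{CV}(\gamma_0)\le\mathrm{CV}(0)-c\gamma_0$. Since $\mathrm{CV}(\hat\gamma)\le\mathrm{CV}(\gamma_0)$ and $|\mathrm{CV}'|\le C$, we get $\hat\gamma\ge cd_t$. Now apply (S3), using $\|g\|^2\ge U\ge c$.

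(b) By compactness it suffices to treat $w$ near a fixed unit vector. Take the corresponding $(X_0,r_0)$ from Lemma 1. Choose a small neighbourhood $\mathcal N$ of this point and a $\gamma_1>0$ such that, on $\mathcal N$,

- $g^\top w\le-c$;
- $c\le\mathrm{CV}''\le C$ on $[0,\gamma_1]$;
- the derivative of $U$ in $r$, in the direction $M(X_0)r_0$, lies in $[c,C]$.

Fix $X$ and the components of $r$ orthogonal to that direction, close enough to their values at $(X_0,r_0)$. As the remaining component varies within $\mathcal N$, the value of $U$ crosses a fixed interval around zero. The conditional density of $r$ is bounded below on $\mathcal N$. For small $\theta$, the event

$$\{(X,r)\in\mathcal N,\ \theta d_t\le U\le2\theta d_t\}$$

thus has conditional probability at least $c\theta d_t$.

On this event $\mathrm{CV}'(0)=-U$, so CV has a unique minimizer $\gamma^*\asymp\theta d_t$ on $[0,\gamma_1]$. For small $\theta$, (S7) shows that $\gamma^*$ is admissible and lowers $\bar L_t$ by at least $c\theta d_t^2$.

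It remains to exclude $\hat\gamma>\gamma_1$. If $d_t\le\epsilon_0$, this follows from (S5), as $\|g\|\ge c$. If the rows are conditionally i.i.d., shrink $\mathcal N$ beforehand so that $\mathrm{CV}>\mathrm{CV}(0)$ on $[\gamma_1,\bar\gamma]$. In either case $\hat\gamma=\gamma^*$. ∎

**Lemma 3.** *Let $t$ be regular, with $s_t$ below a sufficiently small constant.*

*(a) On $\mathcal A$ we have $J=t\phi_t$.*

*(b) Under the condition of Theorem 1(iii), $P(J<0|\mathcal F_t)\le Cs_t$.*

*(c) In the model of Theorem 2(iii), $J\ge0$.*

*Proof.* (a) By (S5), all admissible values are at most $Cs_t<\bar\gamma$. By (S4), CV is strictly decreasing on that range. So $\hat\gamma$ is the largest admissible value, and there the constraint holds with equality.

(b) If $J<0$, then $\hat\gamma>0$ and the constraint is slack. Hence $\hat\gamma=\bar\gamma$ or $\mathrm{CV}'(\hat\gamma)=0$. Fix $\gamma_2\in(0,\bar\gamma)$ so small that $C\gamma_2\le\frac12$ in (S4).

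If $\hat\gamma\ge\gamma_2$, then $\|g\|\le Cs_t$ by (S5). Otherwise $|U|\le C\hat\gamma W\le W/2$, which implies $W\le2\|g\|^2$. By (S5), $|U|\le C\hat\gamma\|g\|^2\le Cs_t\|r\|$. Thus

$$\{J<0\}\subset\{\|g\|\le Cs_t\}\cup\{|U|\le Cs_t\|r\|\}.$$

Given $X$ and $\mathcal F_t$, the density of $r$ is at most $Ce^{-c\|r\|^2}$. The first event has probability at most $Cs_t/\|X\|\le Cs_t/\sigma_3(X)$, since $\sigma_3(X)\le\|X\|^2\le C\|X\|$.

For the second event, two eigenvalues of $M(X)$ have the same sign and modulus at least $\sigma_3(X)$. Fix all other coordinates of $r$ in the eigenbasis. The set on which $U$ lies in an interval of length $l$ is then an elliptic annulus or ellipse, of area at most $\pi l/\sigma_3(X)$. So the part of the event with $j-1\le\|r\|<j$ has volume at most $Cs_tj^{n-1}/\sigma_3(X)$. Summing against the density bound gives $Cs_t/\sigma_3(X)$. Now average over $X$.

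(c) If the two responses differ, each fit moves away from its test response. Then CV is strictly increasing and $J=0$. If they agree, then $U\ge c$ and the argument for (a) applies. ∎

## Supplementary Material II: Proofs of the theorems

### Theorems 1(i) and 2(i) for $a>1$

We use the theorem of Robbins and Siegmund (1971). It states that if nonnegative adapted sequences satisfy

$$\mathbb E(v_{t+1}|\mathcal F_t)\le(1+\alpha_t)v_t+\alpha_t'-\alpha_t''$$

with $\sum(\alpha_t+\alpha_t')<\infty$ almost surely, then almost surely $v_t$ converges and $\sum\alpha_t''<\infty$.

Put $v_t=\bar L_t(\hat\beta_t)$ and $\delta_t=|R(\hat\beta_t)-v_t|/(1+v_t)$. We first check that $\delta_t=O(t^{-1/3})$ almost surely.

In the linear model, $\bar L_t-R$ is a quadratic polynomial with coefficients $O(t^{-1/3})$, while $R(b)\ge c(1+\|b\|^2)$.

In the logistic model the steps are bounded, so $\|\hat\beta_t\|\le Ct$. The loss is Lipschitz and at most $C(1+\|b\|)$, while $R(b)\ge c(1+\|b\|)$. Apply Hoeffding's inequality on a $1/t$-net of the ball $\|b\|\le Ct$, which has polynomial size. By Borel–Cantelli, $|\bar L_t-R|\le O(t^{-1/3})R$ uniformly on this ball. The claim follows in both models.

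The constraint gives

$$(t+1)v_{t+1}\le tv_t/(1-f_{t+1})+\ell(\hat\beta_t)-G.$$

Since $\mathbb E[\ell(\hat\beta_t)|\mathcal F_t]=R(\hat\beta_t)\le v_t+\delta_t(1+v_t)$, we obtain for large $t$

$$\mathbb E(v_{t+1}|\mathcal F_t)\le\Big(1+2f_{t+1}+\frac{\delta_t}t\Big)v_t+\frac{\delta_t}t-\frac{\mathbb E(G|\mathcal F_t)}{t+1}.$$

As $\sum f_t<\infty$, almost surely $v_t$ converges and $\sum\mathbb E(G|\mathcal F_t)/t<\infty$. Then $R(\hat\beta_t)$ converges too, and $\hat\beta_t$ is bounded.

For each integer $B$, on the event $\sup_t\|\hat\beta_t-\beta\|\le B$ all large times are regular. There Lemma 2(a) gives $\sum d_t/t<\infty$, so $\liminf d_t=0$. The limit of $R(\hat\beta_t)$ must therefore be $R(\beta)$, and $\hat\beta_t\to\beta$. ∎

### Theorem 1(i) for $a\le1$

*Step 1: the estimator returns to a fixed ball.* Put $e=\hat\beta_t-\beta$ and $e'=e+\Delta$. From $\Delta=\hat\gamma X^\top(\varepsilon-Xe')$ we get the usual stability inequality for proximal steps (cf. Asi and Duchi, 2019):

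$$\|e'\|^2=\|e\|^2-\|\Delta\|^2+2\Delta^\top e'\le\|e\|^2-\|\Delta\|^2+\tfrac12\bar\gamma\|\varepsilon\|^2.\tag{S8}$$

Let $u=e/\|e\|$. On $\Omega_t$, for large $t$ and large $\|e\|$, the vector $\nabla\bar L_t(b)/\|e\|$ is close to $\Sigma u$. Also, $r/\|e\|=-Xu+\varepsilon/\|e\|$.

A row $x$ satisfies $\mathbb E[(x^\top u)(x^\top\Sigma u)]=\|\Sigma u\|^2/n>0$. So this product is positive at some $x$ in the support. At $X=\mathbf 1x^\top$ and $r=-Xe$ we have $U>0$ and $g^\top\Sigma u<0$. By compactness in $u$, there is a $B_0$ such that, for $\|e\|\ge B_0$, with conditional probability at least $c$,

$$U\ge c\|e\|^2,\qquad W\le C\|e\|^2,\qquad g^\top\nabla\bar L_t(b)\le-c\|e\|^2.$$

On this event a fixed small $\gamma_0$ is admissible and lowers CV by at least $c\|e\|^2$, whereas $|\mathrm{CV}'|\le C\|e\|^2$. Thus $\hat\gamma\ge c$ and $\|\Delta\|\ge c\|e\|$.

After enlarging $B_0$, (S8) gives $\mathbb E(\|e'\|^2|\mathcal F_t)\le\|e\|^2-1$ on $\Omega_t\cap\{\|e\|\ge B_0\}$. By optional stopping, from any large time onwards the estimator almost surely enters the ball of radius $B_0$ about $\beta$, unless some $\Omega_t$ fails first. Since $\Omega_t$ eventually holds, the ball is visited infinitely often. So $q_t\le q^*$ infinitely often, for a constant $q^*\ge1$.

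*Step 2: convergence.* Choose $B$ so that $\Omega_t$ and $q_t\le q^*+1$ imply $\|\hat\beta_t-\beta\|\le B$. Fix $\delta\in(0,\frac14)$. If $t$ is regular and $\Omega_{t+1}$ holds, then (S6) gives

$$q_{t+1}\le q_t+\frac{\min(J,0)}{t+1}+Ct^{-a}\log^2t.$$

At a regular time with $q_t\ge\delta$, Lemma 2(b) shows that a *drop*, meaning $J\le-c_\delta(t+1)$, has conditional probability at least $c_\delta>0$.

Let $m=\lceil t^{a/2}\rceil$. The probability that the times $t,\ldots,t+m-1$ are all regular, all have $q\ge\delta$, and produce no drop is at most $(1-c_\delta)^m$. This is summable in $t$. The total increase of $q$ over $m$ regular steps is $o(1)$.

Hence, almost surely, the following holds for all large $t$ with $q_t\le q^*+\frac12$. The next $m$ times are regular, $q$ stays below $q_t+o(1)$ during them, and

$$q_{t+m}\le\max(2\delta,\ q_t-c_\delta/2).$$

Iterating from a late time with $q_t\le q^*$ gives $\limsup q_t\le3\delta$. As $\delta$ is arbitrary, (S1) yields $d_t\to0$. ∎

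### Theorems 1(ii) and 2(ii)

Take $B=1$, a small $\epsilon_0$ and a large $T$. Let $\tau$ be the first $t\ge T$ at which $\Omega_t$ fails or $d_t>\epsilon_0$. By consistency, $P(\tau<\infty)\to0$ as $T\to\infty$. It therefore suffices to prove the bounds on $\{\tau>t\}$.

Put $G_0=cd_t\mathbf 1_{\mathcal A}\le G$, with $c$ from Lemma 2(a). By (S6), for small $\epsilon_0$ and large $T$,

$$q_t+\mathbb E(N-G_0|\mathcal F_t)\le-cd_t\qquad(T\le t<\tau).\tag{S9}$$

*The linear model with $a\le3/2$.* Lemma 2(b) gives $\mathbb E(J|\mathcal F_t)\le t\phi_t-ctd_t^3$. Together with (S6) and (S9), this yields

$$\mathbb E(q_{t+1}|\mathcal F_t)\le q_t-cq_t^{3/2}+Ct^{-a}.$$

For every $q\ge0$ we have $q^{3/2}\ge t^{-a/3}q-t^{-a}$. So $y_t=\mathbb E(q_t\mathbf 1\{\tau>t\})$ satisfies

$$y_{t+1}\le(1-ct^{-a/3})y_t+Ct^{-a}.$$

Since $a/3<1$, induction gives $y_t=O(t^{-2a/3})$, as in Chung (1954). Hence $d_t=O_p(t^{-a/3})$.

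*Both models with $a>1$.* We use an exponential drift argument in the manner of Hajek (1982). Set

$$\omega_t=t^{-\min(a-1,1)},\quad k_t=t\omega_t^2,\quad h_t=\frac1{t\omega_t}\le1,\quad z_t=(1+Q_t/k_t)^{1/2}.$$

We have $k_{t+1}/k_t\ge t/(t+1)$ and, by (S6), $J+P\le C\xi^2\omega_t$. Concavity of the square root then gives

$$z_{t+1}-z_t\le\frac{z_{t+1}^2-z_t^2}{2z_t}\le\zeta:=\frac{q_t+N-G_0+C\xi^2\omega_t}{2k_{t+1}z_t}.$$

Since $d_t\le C\omega_tz_t$, we have $|\zeta|\le C\xi^2h_t$. If $z_t$ exceeds a large constant $z_0$, then $d_t\ge c\omega_tz_t$, and (S9) gives $\mathbb E(\zeta|\mathcal F_t)\le-ch_t$.

Now use $e^x\le1+x+x^2e^{|x|}$ and the exponential moment of $\xi^2$. For a small fixed $\theta>0$, the expectation $\mathbb E(e^{\theta\zeta}|\mathcal F_t)$ is at most $1-ch_t$ if $z_t>z_0$, and at most $1+Ch_t$ otherwise. So $y_t=\mathbb E(e^{\theta z_t}\mathbf 1\{\tau>t\})$ satisfies

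$$y_{t+1}\le(1-ch_t)y_t+Ch_t,$$

and is bounded. Thus $d_t=O_p(\omega_t)$.

For $a>3/2$ this gives $\sqrt t\,d_t\to0$ in probability. The limit laws follow from the classical ones for $\tilde\beta_t$. ∎

### Theorems 1(iii) and 2(iii)

*The case $a<2$.* Let $\rho=\rho(a)$ in the linear model and $\rho=\max(a-1,0)$ in the logistic example. Suppose that $d_t=o_p(t^{-\rho})$. Take $B=1$. For a small fixed $\delta>0$ and large $T$, put

$$\omega=T^{-\rho},\qquad f=T^{-a},\qquad m=\lfloor\delta\omega^2/f\rfloor.$$

Then $\omega\le Tf$, $1/T\le Tf$ and $\sqrt f=o(\omega)$. Consequently $m\to\infty$ and $m\le\delta T$. In the linear model, also $\omega^3\le f$. Constants below do not depend on $\delta$.

With probability tending to one, $q_T\le\delta\omega^2$, the event $\Omega_t$ holds for all $t\ge T$, and $\sum_{t=T+1}^{T+m}\xi_t^2\le Cm$. We claim that then

$$q_t\le C'\delta\omega^2\qquad(T\le t\le T+m).\tag{S10}$$

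If (S10) holds before time $j$, those times are regular by (S1). Provided that $C'\delta\le1$, (S6) gives

$$Q_j\le\delta T\omega^2+Cm\big(Tf+\sqrt{C'\delta}\,\omega+1/T\big)\le(1+3C)\,\delta T\omega^2.$$

So (S10) follows by induction, with $C'=1+3C$. It implies that $s_t\le C\sqrt\delta\,\omega$ throughout, and Lemma 3 applies.

Consider the probability that $J<0$ at one of these $m$ steps while (S10) is still in force. It is zero in the logistic example. In the linear model it is at most

$$Cm\sqrt\delta\,\omega\le C\delta^{3/2}\omega^3/f\le C\delta^{3/2}.$$

Next, $\mathcal A$ occurs at no fewer than $cm$ of the steps, with probability tending to one. To see this, declare $\mathcal A$ certain at irregular times and apply Chebyshev's inequality to the centred indicators, which are martingale differences. At each such step $J\ge cTf$.

For small $\delta$ and large $T$, we conclude from (S6) that, with probability at least $\frac12$,

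$$Q_{T+m}\ge cmTf-Cm\sqrt\delta\,\omega\ge\tfrac12cmTf.$$

Then $d_{T+m}^2\ge c\delta\omega^2$, which contradicts $d_t=o_p(t^{-\rho})$.

*The linear model with $a\ge2$.* Suppose that $d_t=o_p(1/t)$. Move a point $r_0$ of Lemma 1 slightly in the direction $-M(X_0)r_0$. At regular times this gives an event of conditional probability at least $c$ on which $U\le-c$, $W\le C$ and $\|g\|\ge c$.

When $s_t$ is small, (S4) and (S5) show that CV is strictly increasing on the admissible set. So $\hat\beta_{t+1}=\hat\beta_t$. On the other hand,

$$\|\tilde\beta_{t+1}-\tilde\beta_t\|=\|(\nabla^2L_{t+1})^{-1}X^\top(Y-X\tilde\beta_t)\|\ge\frac{\|g\|-Cd_t}{Ct}.$$

Thus $d_t+d_{t+1}\ge c/t$ with probability bounded away from zero, a contradiction. ∎

### Theorem 3

Here $g=r_1+r_2$, $W=r_1^2+r_2^2$ and $U=2r_1r_2$. Put $h=1/(1+\lambda)\in[0,\bar h]$, where $\bar h=1/(1+\lambda_{\min})$, and let $D=\hat\beta_t-\tilde\beta_t$. The two cross-validation fits move by $hr_1$ and $hr_2$, and the full update moves by $hg/(1+h)$.

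The criterion $\mathrm{CV}=\frac12(1+h^2)W-hU$ is minimized at $h^*=U/W$, and $g^2=W(1+h^*)$. The constraint (2) reads

$$hDg+\tfrac12h^2W\le\phi_t.$$

Let $h_0$ be the positive value of $h$ that gives equality. The selected value is $\hat h=\min\{\max(h^*,0),\bar h,h_0\}$. Write $D'=\hat\beta_{t+1}-\tilde\beta_t$, and define

$$V_t=(D^2+t^{-a})^{-1/4},\qquad V'=(D'^2+t^{-a})^{-1/4}.$$

We work on $\Omega_t$ with $t$ large, so that $\phi_t\ge ct^{-a}$.

If $\hat h=0$, then $V'=V_t$. If $\hat h=h_0\le h^*$, substitution gives

$$D'^2-D^2=\frac{2\phi_t}{1+h_0}+\frac{h_0^2W(h^*-h_0)}{(1+h_0)^2}\ge0,\tag{S11}$$

so $V'\le V_t$.

Suppose that $|D|\le\delta_0$ for a small constant $\delta_0$. The event $\{1\le W\le4,\ h^*\ge\frac12,\ Dg\le0\}$ has conditional probability at least $c$. On it,

$$2|Dg|/W\le h_0\le C(|D|+\sqrt{\phi_t})\le\min(\tfrac14,\bar h).$$

Thus $\hat h=h_0$ and $h_0^2W\ge4D^2$. By (S11), $D'^2\ge\frac54D^2+\phi_t$, and hence $V'\le(1-c)V_t$.

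In the remaining cases $\hat h=\bar h$ or $\hat h=h^*>0$. The step is then $\bar hg/(1+\bar h)$, or $2r_1r_2/(r_1+r_2)$ with $r_1r_2>0$. Both have conditional densities bounded by a constant. For the second, this is because its derivative with respect to the residual of smaller modulus is at least $\frac12$. Since $V'\le|D'|^{-1/2}$ and $|x|^{-1/2}$ is locally integrable, these cases contribute at most $C$ to $\mathbb E(V'|\mathcal F_t)$.

If $|D|>\delta_0$, then $V_t$ is bounded. So, for every $D$,

$$\mathbb E(V'|\mathcal F_t)\le(1-c)V_t+C.$$

On $\Omega_t\cap\Omega_{t+1}$ we have $|\tilde\beta_{t+1}-\tilde\beta_t|\le Ct^{-1}\log t=o(t^{-a/2})$. Therefore $V_{t+1}\le(1+o(1))V'$.

Let $\tau$ be the first $t\ge T$ at which $\Omega_t$ fails. The last two bounds give $\limsup_t\mathbb E(V_t\mathbf 1\{\tau>t\})\le C$, uniformly in large $T$. By Markov's inequality,

$$\limsup_tP(|\hat\beta_t-\tilde\beta_t|\le2\delta)\le C\sqrt\delta+P(\tau<\infty).$$

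Let $T\to\infty$ and use $\tilde\beta_t\to\beta$. ∎

### Theorem 4

Suppose that $\sqrt t(\hat\beta_t-\tilde\beta_t)\to0$ in probability. These vectors are Gaussian, so the convergence also holds in mean square.

Project on a unit eigenvector of $X^\top X$ with eigenvalue $\kappa$, and put $v=\sigma_\varepsilon^2/\kappa$. The recursion and the independence of the data sets give

$$\operatorname{Cov}(\hat\beta_{2t},\tilde\beta_t)=\pi_t(\kappa)\operatorname{Cov}(\hat\beta_t,\tilde\beta_t),\qquad\pi_t(\kappa)=\prod_{s=t+1}^{2t}(1+\kappa/\lambda_s)^{-1}.$$

The two covariances equal $v/(2t)+o(1/t)$ and $v/t+o(1/t)$, respectively. So $\pi_t(\kappa)\to\frac12$ for every eigenvalue $\kappa$. In particular, $1/\lambda_s$ is bounded.

For eigenvalues $\kappa_2>\kappa_1$ and bounded $\gamma\ge0$ we have $\log(1+\kappa_2\gamma)\ge(1+c)\log(1+\kappa_1\gamma)$. Hence $\pi_t(\kappa_2)\le\pi_t(\kappa_1)^{1+c}$, and the two limits cannot both be $\frac12$. ∎
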